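\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\al}{\alpha}
\newcommand{\ab}{\bar\alpha}
\newcommand{\e}{\epsilon}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Necessary and Sufficient Conditions for the Convergence of\\
Synchronous and Block Asynchronous Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic Approximation (SA) seeks a zero of a Lipschitz map $f$ from noisy
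measurements. In Block Asynchronous SA (BASA), each block of coordinates has its
own random step size, which may be zero. We determine the maps $f$ for which these
algorithms work. The iterations are almost surely bounded, for every update
schedule and every admissible noise, if and only if $f$ has a proper
\emph{potential}. This is a function with a quadratic upper bound that does not
increase along any single block of $f$. Synchronous SA converges to the zero set if
and only if the potential can be chosen to decrease strictly. The same condition
characterizes the convergence of BASA when the partial zero sets of $f$ are totally
disconnected. Thus the Robbins--Siegmund method has a converse: the Lyapunov
function that it needs must exist. In the synchronous case, it follows that convergence for
all unbiased noises with a time-independent variance bound implies convergence for
biased noise of unbounded variance. As an application, we show that Stochastic Gradient
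Descent converges under totally asynchronous updating for all smooth convex, and
almost all smooth nonconvex, objectives with bounded level sets. It can fail under the
Polyak--{\L}ojasiewicz condition.
\end{abstract}

\section{Introduction}

\subsection{Background}

Stochastic Approximation (SA), due to Robbins and Monro \cite{RM51}, solves an
equation $f(\theta)=0$ by small steps along noisy values of $f$. Karandikar and
Vidyasagar \cite{KV} study the almost sure boundedness and convergence of SA when
the noise is biased and its variance grows without bound.

Their paper has two parts. The first concerns Stochastic Gradient Descent (SGD) with
all coordinates updated together. The tool there is a Lyapunov function, combined
with the theorem of Robbins and Siegmund \cite{RS71}. The second part concerns Block
Asynchronous SA (BASA), in which an arbitrary subset of the coordinates is updated at
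each step. There the problem is to find the fixed point of an $\ell_\infty$-contraction,
and the proof is a pathwise argument in the manner of \cite{Tsi94}.

One would like to know which maps $f$ can be handled under an arbitrary schedule, and
whether anything is lost by insisting on a Lyapunov function. We show that the two parts of
\cite{KV} rest on a single property of $f$, and that this property is also necessary.

\subsection{Problem Formulation}

Partition the coordinates of $\R^d$ into $m$ blocks. Given $f:\R^d\to\R^d$, let
$F_k(x)$ be the vector that agrees with $f(x)$ on block $k$ and is zero elsewhere.
We study the recursion
\begin{equation}\label{eq:basa}
\theta_{t+1}=\theta_t+\al_t\circ[f(\theta_t)+\xi_{t+1}]
=\theta_t+\sum_{k=1}^m\al_{t,k}F_k(\theta_t)+\al_t\circ\xi_{t+1},
\end{equation}
where $\al_t\circ v$ is obtained by multiplying block $k$ of $v$ by $\al_{t,k}\ge0$.
The step sizes $\al_t$ and the errors $\xi_t$ are adapted to a filtration $\{\F_t\}$.
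We take $\theta_0$ to be deterministic; a random initial point is handled by conditioning.
The case $m=1$ is synchronous SA. The case $m=d$ covers every adapted update process,
with a global or a local clock.

Throughout, $\nm{\cdot}$ is the Euclidean norm, $E_t=E(\cdot\,|\F_t)$, and
$\ab_t=\max_k\al_{t,k}$. The size of the noise is measured by a fixed function
$w:\R^d\to[1,\infty)$. The following is a standing assumption.
\begin{enumerate}
\item[(F1)] Both $f$ and $w$ are globally Lipschitz with constant $K$, and
$\nm{f(x)}\le Kw(x)$ for all $x$.
\end{enumerate}
The standard choice, available for every Lipschitz $f$, is
$w_0(x)=(1+\nm{x}^2)^{1/2}$. The assumptions on the noise and the step sizes follow
\cite{KV,KV24}. For some deterministic sequences $\mu_t,M_t\ge0$, almost surely:
\begin{enumerate}
\item[(N1)] $\nm{E_t\xi_{t+1}}\le\mu_t\,w(\theta_t)$.
\item[(N2)] $E_t\nm{\xi_{t+1}-E_t\xi_{t+1}}^2\le M_t^2\,w(\theta_t)^2$.
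\item[(S1)] The sums $\sum_t\ab_t^2$, $\sum_t\ab_t\mu_t$ and $\sum_t\ab_t^2M_t^2$ are finite.
\item[(S2)] $\sum_t\al_{t,k}=\infty$ for every $k$.
\end{enumerate}
Assumption (S1) is equivalent to the finiteness of
\[
\Gamma:=\sum_t b_t,\qquad b_t:=\ab_t^2(1+\mu_t^2+M_t^2)+\ab_t\mu_t .
\]

A \textbf{run} is a process \eqref{eq:basa} that satisfies (N1), (N2) and (S1).
Assumption (S2) is imposed only where it is stated. A run is \textbf{unbiased} if
$\mu_t\equiv0$. When $m=1$, a run is \textbf{classical} if it is unbiased, $M_t$ is
constant, $\al_t>0$, and (S2) holds. We ask two questions.
\begin{enumerate}
\item[(Q1)] For which $f$ is every run bounded almost surely?
\item[(Q2)] For which $f$ does every run converge almost surely?
\end{enumerate}

\subsection{Contributions of the Paper}

Theorem \ref{thm:bdd} answers (Q1) for every $f$ and every partition into blocks.
Theorem \ref{thm:conv} answers (Q2) for every $f$ when $m=1$, and under a
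nondegeneracy assumption when $m>1$. Theorems \ref{thm:settle} and \ref{thm:fair} are
exact characterizations that need no such assumption. To our knowledge, the necessity
statements are new even when $m=1$.

These theorems have consequences that do not mention Lyapunov functions. Stability
under unbiased noise implies stability under biased noise. Almost sure convergence of
each run implies probability bounds that are uniform over all schedules. Finally,
SGD on a convex objective with bounded level sets converges under (S1) and (S2) alone, with
no diagonal dominance and no relation between the update frequencies of different blocks.

\subsection{Scope and Organization of the Paper}

We do not treat delays or rates of convergence. The noise is bounded in terms of the current
iterate, as in Sections 1--3 of \cite{KV}, and not in terms of the running maximum used in its
Section 4. As in \cite{KV}, the step sizes may depend on the past. The necessity proofs use this freedom.

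Section \ref{sec:main} reviews earlier work and states the theorems. Sufficiency is proved in
Section \ref{sec:suff}, and necessity in Section \ref{sec:nec}. Section \ref{sec:app} contains
the applications.

\section{Potentials and Stochastic Approximation}\label{sec:main}

\subsection{Historical Review}

The martingale approach begins with \cite{Gla65,RS71}. It derives boundedness and convergence
from a Lyapunov function whose curvature is bounded; see \cite{KV24,LXZ25} for recent versions.
The work closest to ours is that of Vidyasagar \cite{Vid23}, who identifies the existence of such a
function as the bottleneck of the method. He constructs one when the zero $\theta^*$ is globally
exponentially stable for $\dot\theta=f(\theta)$, the map $f$ is $C^2$, and
$\nm{\nabla^2f_i(\theta)}\,\nm{\theta-\theta^*}$ is bounded. These hypotheses are not necessary.

The ODE approach describes the limit sets of bounded iterations \cite{Ben99}, and gives a
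sufficient condition for boundedness \cite{BM00}. Its asynchronous versions
\cite{Bor98,PL12,YWS24} require all coordinates to be updated with comparable frequency. The
choice of clock can then decide whether the algorithm converges \cite{AZ26}. The general theorems for
unrestricted schedules assume contraction in a maximum norm, or monotonicity \cite{Tsi94,KV}.
The necessary and sufficient conditions of \cite{WCK96} address a different question: they
characterize the noise sequences that a well-behaved $f$ can tolerate.

Converse Lyapunov theorems are known for deterministic asynchronous iterations \cite{Tsi87},
for differential equations with disturbances \cite{LSW96}, and for stochastic difference
inclusions \cite{THS14}. They do not provide the global curvature bound that the
Robbins--Siegmund argument needs. Example \ref{ex:gas} shows that this bound is a real restriction.

Our construction borrows two ideas. One is to obtain concavity by taking a supremum over finite
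martingales, as in Pisier \cite{Pis75} and Burkholder \cite{Bur81}. The other is to build Lyapunov
functions from the cost of perturbed orbits, as Fathi and Pageault \cite{FP15} do for
deterministic dynamics. The name ``potential'' is taken from the ordinal potentials of game
theory \cite{MS96}.

\subsection{Convergence Theorems}

\begin{definition}
A function $V:\R^d\to[0,\infty)$ is a \textbf{potential} for $f$ if there are a constant $C>0$
and vectors $p(x)$ such that, for all $x,h\in\R^d$ and all $k$,
\begin{align}
&V(x+h)\le V(x)+\ip{p(x)}{h}+C\,\frac{1+V(x)}{w(x)^2}\,\nm{h}^2,\tag{V1}\\
&\ip{p(x)}{F_k(x)}\le0.\tag{V2}
\end{align}
It is \textbf{proper} if $V(x)\to\infty$ as $\nm{x}\to\infty$. It is \textbf{strict} if
$\ip{p}{F_k}\le-\eta_k$ for every $k$, where $\eta_k\ge0$ is continuous and is positive
wherever $F_k\ne0$.
\end{definition}

If $w=w_0$ and $V$ grows quadratically and has a bounded Hessian, as in \cite{Gla65,Vid23}, then (V1) holds
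with $p=\nabla V$. In general, minimizing the right side of (V1) over $h$ and using $V\ge0$ gives
\begin{equation}\label{eq:grad}
\nm{p(x)}\le2\sqrt C\,\frac{1+V(x)}{w(x)},\qquad
\frac{1+V(x+h)}{1+V(x)}\le\Bigl(1+\frac{\sqrt C\,\nm{h}}{w(x)}\Bigr)^2 .
\end{equation}
So a potential is locally Lipschitz, and $p=\nabla V$ almost everywhere.

\begin{theorem}[Boundedness]\label{thm:bdd}
The following are equivalent.
\begin{enumerate}
\item[(a)] Every run is bounded almost surely.
\item[(b)] Every unbiased run is bounded almost surely.
\item[(c)] The map $f$ has a proper potential.
\end{enumerate}
If $m=1$, then ``unbiased'' can be replaced by ``classical.''
\end{theorem}

For a set $S$ of blocks and a point $x$, define the \textbf{partial zero set}
\[
Z_S(x):=\{y: F_k(y)=0\text{ for }k\in S,\text{ and }y=x\text{ on the blocks outside }S\}.
\]
When $m>1$ we use the following condition.
\begin{enumerate}
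\item[(F2)] Every set $Z_S(x)$ is totally disconnected.
\end{enumerate}
If $x\mapsto x+f(x)$ is an $\ell_\infty$-contraction, or if $-f$ is strictly monotone, then each
$Z_S(x)$ has at most one point, so (F2) holds.

\begin{theorem}[Convergence]\label{thm:conv}\
\begin{enumerate}
\item Let $m=1$. The following are equivalent.
\begin{enumerate}
\item For every run that satisfies (S2), almost surely $\theta_t$ is bounded and $f(\theta_t)\to0$.
\item The same holds for every classical run.
\item The map $f$ has a strict proper potential.
\end{enumerate}
\item Let $m$ be arbitrary. If every unbiased run converges almost surely, then $f$ has a strict
proper potential. Conversely, if $f$ has a strict proper potential and satisfies (F2), then every
run converges almost surely to a point $\theta_\infty$, and $F_k(\theta_\infty)=0$ for each $k$ with
$\sum_t\al_{t,k}=\infty$.
\end{enumerate}
\end{theorem}

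Example \ref{ex:pl} shows that (F2) cannot simply be dropped. The next theorem identifies
exactly what a strict potential means without it. Put
\[
T_k(\e):=\sum_t\al_{t,k}\,I_{\{\nm{F_k(\theta_t)}\ge\e\}} .
\]
We say that a sample path \textbf{settles} if it is bounded and $T_k(\e)<\infty$ for all $k$ and all $\e>0$.

\begin{theorem}\label{thm:settle}
The following are equivalent.
\begin{enumerate}
\item[(a)] Every run settles almost surely.
\item[(b)] Every unbiased run settles almost surely.
\item[(c)] The map $f$ has a strict proper potential.
\item[(d)] For all $x\in\R^d$ and $B,\e>0$,
\[
\lim_{n\to\infty}\ \sup\ \Pr\Bigl\{\sup_t\nm{\theta_t}+\sum_kT_k(\e)\ge n\Bigr\}=0,
\]
where the outer supremum is over all runs that satisfy (S2), $\theta_0=x$ and $\Gamma\le B$.
\end{enumerate}
\end{theorem}

Condition (d) involves only schedules that satisfy (S2), but it asks for uniformity. Without
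uniformity, such schedules are described by several potentials. A \textbf{certificate} consists of
a block $k$ and three potentials $U,V,W$, such that the vectors $p$ of $U$ satisfy
$\ip{p}{F_k}\le V-W$ everywhere. It \textbf{excludes} the points at which $W>V$.

\begin{theorem}\label{thm:fair}
The following are equivalent.
\begin{enumerate}
\item[(a)] For every run that satisfies (S2), almost surely every limit point of $\theta_t$ is a zero of $f$.
\item[(b)] Every $x$ with $f(x)\ne0$ is excluded by some certificate.
\end{enumerate}
\end{theorem}

\section{Sufficiency of the Conditions}\label{sec:suff}

We use the Robbins--Siegmund theorem \cite{RS71} in the following form. Let $z_t,a_t,h_t$ be
nonnegative and adapted, with $E_tz_{t+1}\le(1+a_t)z_t-h_t$. Then, almost surely on
$\{\sum a_t<\infty\}$, the sequence $z_t$ has a finite limit and $\sum h_t<\infty$.

\begin{lemma}\label{lem:rs}
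Let $V$ be a potential with $\ip{p}{F_k}\le-\eta_k$, where each $\eta_k\ge0$ is continuous. For every
run, almost surely $V(\theta_t)$ has a finite limit and
$H:=\sum_t\sum_k\al_{t,k}\eta_k(\theta_t)<\infty$. If $\Gamma\le B$, then
\begin{equation}\label{eq:max}
\Pr\{\sup_tV(\theta_t)>r\text{ or }H>r\}\le e^{C_1B}\,\frac{1+V(\theta_0)}{r},
\end{equation}
where $C_1$ depends only on $C$ and $K$.
\end{lemma}

\begin{proof}
Put $z_t=1+V(\theta_t)$, $h_t=\sum_k\al_{t,k}\eta_k(\theta_t)$ and $v=\theta_{t+1}-\theta_t$.
By (N1), (N2) and \eqref{eq:grad},
\[
\ip{p(\theta_t)}{E_tv}\le-h_t+2\sqrt C\,\ab_t\mu_tz_t,\qquad
E_t\nm{v}^2\le\ab_t^2(2K^2+2\mu_t^2+M_t^2)\,w(\theta_t)^2 .
\]
Integrate (V1) against the conditional law of $v$; this does not require $p$ to be measurable.
The result is $E_tz_{t+1}\le(1+C_1b_t)z_t-h_t$, which gives the first assertion.

Let $\pi_t=\prod_{s<t}(1+C_1b_s)^{-1}$. Then $\pi_tz_t+\sum_{s<t}\pi_{s+1}h_s$ is a nonnegative
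supermartingale. If $\Gamma\le B$, then $\pi_t\ge e^{-C_1B}$, and the maximal inequality gives \eqref{eq:max}.
\end{proof}

Write $e_t=\al_t\circ\xi_{t+1}$. On a bounded sample path, the conditional means and the conditional
variances of $e_t$ are absolutely summable. By the martingale convergence theorem, almost every bounded path satisfies
\begin{equation}\label{eq:noise}
\sum_te_t\text{ converges},\qquad\ab_t\to0,\qquad\theta_{t+1}-\theta_t\to0 .
\end{equation}

\begin{lemma}\label{lem:path}
Suppose that a sample path settles and satisfies \eqref{eq:noise}. Let $\Lambda$ be its set of limit
points. Choose $x\in\Lambda$ for which $S=\{k:F_k(x)=0\}$ has the fewest elements, and let $Q$ be
the connected component of $x$ in $\Lambda\cap Z_S(x)$. If no $F_k$ with $k\notin S$ has a zero in $Q$,
then $\Lambda=Q$, and $\sum_t\al_{t,k}<\infty$ for all $k\notin S$.
\end{lemma}

\begin{proof}
The set $Q$ is compact. So there are $\e,\delta>0$ such that $\nm{F_k}\ge\e$ on the closed
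$\delta$-neighborhood $N$ of $Q$, for all $k\notin S$. At a point of $\Lambda\cap N$, only blocks in $S$ can
vanish. By the choice of $x$, all of them do.

Suppose that $\Lambda\ne Q$, and reduce $\delta$ so that $\Lambda\not\subseteq N$. Choose $s_n\to\infty$ with
$\theta_{s_n}\to x$, and let $t_n$ be the first time after $s_n$ at which the path is outside $N$. Along a
subsequence, the sets $\{\theta_t:s_n\le t\le t_n\}$ converge in the Hausdorff metric to a compact set $Q'$.
Since the increments tend to zero, $Q'$ is a connected subset of $\Lambda\cap N$. It contains $x$ and a point
at distance $\delta$ from $Q$.

Let $k\notin S$. Then $\sum_{s_n\le t<t_n}\al_{t,k}$ is at most a tail of the series $T_k(\e)$, so it tends to zero.
Together with \eqref{eq:noise}, this shows that every point of $Q'$ agrees with $x$ on block $k$. Hence
$Q'\subseteq\Lambda\cap Z_S(x)$, and so $Q'\subseteq Q$. This is a contradiction.

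Thus $\Lambda=Q$, and the path eventually stays in $N$. The last assertion follows from $T_k(\e)<\infty$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorems \ref{thm:bdd}--\ref{thm:fair}]
If $V$ is proper, Lemma \ref{lem:rs} shows that every run is bounded almost surely. Suppose that $V$ is also strict.
Then $\eta_k$ is bounded away from zero on the compact set $\{V\le r,\ \nm{F_k}\ge\e\}$. Therefore
Lemma \ref{lem:rs} gives both (a) and (d) in Theorem \ref{thm:settle}.

Now apply Lemma \ref{lem:path}. Under (F2) we have $Q=\{x\}$, which gives the sufficiency in
Item 2 of Theorem \ref{thm:conv}. If $m=1$ and some limit point is not a zero of $f$, then $S=\emptyset$ and
$Q=\{x\}$. So $\sum\al_t<\infty$, contrary to (S2). This gives the sufficiency in Item 1.

For Theorem \ref{thm:fair}, each certificate excludes an open set, so countably many of them cover
$\{f\ne0\}$. Fix one. By Lemma \ref{lem:rs}, almost surely $(W-V)(\theta_t)$ converges and
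$\sum_t\al_{t,k}(W-V)^+(\theta_t)<\infty$. Under (S2), the limit cannot be positive. Hence no limit point
of $\theta_t$ lies in the excluded set.
\end{proof}

\section{Necessity of the Conditions}\label{sec:nec}

The potentials will be value functions of a control problem, in which a controller follows the fields
$F_k$ for free and pays for noise. The main difficulty is that the hypotheses concern one run at a time,
whereas a value function needs a bound that is uniform over all strategies. Lemma \ref{lem:dich} supplies this bound.

\subsection{An Auxiliary Control Problem}

Let $\Phi^k_\tau$ be the flow of $F_k$. Two kinds of moves are available at a point $x$.
\begin{itemize}
\item A \textbf{$k$-glide} follows $\Phi^k$ for a finite time $\tau>0$. It costs nothing.
\item A \textbf{kick} jumps to $x+Z$, where $Z$ takes finitely many values and $EZ=0$.
It costs $E\nm{Z}^2/w(x)^2$.
\end{itemize}
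A \textbf{plan} is a finite decision tree. Given the outcomes of the earlier kicks, it specifies the next
move or stops. The empty plan is allowed. An \textbf{infinite plan} is defined in the same way, but it need
not stop. The random trajectory that a plan produces, including its initial point, is called the \textbf{play}.
We write $c$ for the total cost of its moves.

Call $u:\R^d\to[0,\infty)$ \textbf{$\lambda$-excessive}, where $\lambda>0$, if for all glides and kicks
\begin{equation}\label{eq:exc}
u(\Phi^k_\tau x)\le u(x),\qquad Eu(x+Z)\le u(x)+\lambda\,E\nm{Z}^2/w(x)^2 .
\end{equation}
Suppose that $G$ assigns a nonnegative payoff to each play, and that adding a move at the beginning of a play
never lowers its payoff. Then
\begin{equation}\label{eq:value}
u(x):=\sup\{E(G-\lambda c):\text{plans starting at }x\}
\end{equation}
is $\lambda$-excessive, provided that it is finite. Indeed, the empty plan gives $u\ge0$. To obtain
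\eqref{eq:exc}, follow the given move by a nearly optimal plan from each of its outcomes.

\begin{lemma}\label{lem:exc}
A $\lambda$-excessive function $u$ is a potential, and $\sqrt u$ is Lipschitz with constant $\sqrt\lambda$.
Moreover, if $u(\Phi^k_{-\tau}x)\ge u(x)+\tau\zeta+o(\tau)$ as $\tau\downarrow0$, then $\ip{p(x)}{F_k(x)}\le-\zeta$.
\end{lemma}

\begin{proof}
Fix $x$, and put $\phi(h)=u(x+h)-\lambda\nm{h}^2/w(x)^2$. Let $\hat\phi(h)$ be the supremum of $E\phi(Y)$ over
finitely valued $Y$ with $EY=h$. Then $\hat\phi$ is concave and $\hat\phi\ge\phi$. By \eqref{eq:exc},
$\hat\phi(0)=u(x)$. Since $\hat\phi(h)+\hat\phi(-h)\le2\hat\phi(0)$, the function $\hat\phi$ is finite everywhere.
So it has a supergradient $p(x)$ at $0$, and
\begin{equation}\label{eq:semi}
u(x+h)\le u(x)+\ip{p(x)}{h}+\lambda\nm{h}^2/w(x)^2\qquad\text{for all }h .
\end{equation}
This implies (V1). Since $u\ge0$ and $w\ge1$, it also gives $\nm{p(x)}\le2\sqrt{\lambda u(x)}$, and hence
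$u(x+h)\le(\sqrt{u(x)}+\sqrt\lambda\,\nm{h})^2$.

Finally, substitute $h=\Phi^k_{-\tau}x-x=-\tau F_k(x)+O(\tau^2)$ in \eqref{eq:semi}, and let $\tau\downarrow0$.
This proves the last assertion. By \eqref{eq:exc}, that assertion always applies with $\zeta=0$, which is (V2).
\end{proof}

Suppose that $u_j$ is $\lambda_j$-excessive, with $\sum\lambda_j<\infty$ and $\sum u_j(0)<\infty$. The lemma gives
$u_j(x)\le2u_j(0)+2\lambda_j\nm{x}^2$. Hence $\sum u_j$ is finite, and it is $(\sum\lambda_j)$-excessive.

We consider two types of decreasing sequences of \textbf{goals} $G_1,G_2,\ldots$
\begin{enumerate}
\item[(A)] A play achieves $G_n$ if it contains a point of norm at least $n$.
\item[(B)] Fix a block $k$ and a continuous $\psi:\R^d\to[0,1]$ with compact support $D\subseteq\{F_k\ne0\}$.
Let $R$ be the time integral of $\psi$ along the $k$-glides of the play. The play achieves $G_n$ if $R\ge n$.
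\end{enumerate}
A sequence of goals is \textbf{attainable} if some infinite plan, from some initial point, has finite expected cost and
achieves all the goals with positive probability.

\begin{lemma}\label{lem:dich}
Fix $\lambda>0$ and a sequence of goals that is not attainable. Let $u_n$ be the function \eqref{eq:value} whose
payoff is the indicator of $G_n$. Then $u_n\to0$ uniformly on compact sets.
\end{lemma}

\begin{proof}
The functions $u_n$ take values in $[0,1]$ and decrease with $n$. They are equicontinuous by Lemma \ref{lem:exc}.
So they converge, uniformly on compact sets, to a function $u$. We claim that for all $x$, $j\ge1$ and
$\delta\in(0,1)$, there is a plan from $x$ whose final point $X$ satisfies
\begin{equation}\label{eq:dp}
E\bigl[u(X)I_{G_j}-\lambda c\bigr]\ge u(x)-\delta .
\end{equation}

For $n>j$, choose a plan with $\Pr(G_n)-\lambda Ec\ge u(x)-\delta/2$. Then $Ec\le2/\lambda$. Cut this plan off
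at the first moment when $G_j$ is achieved, splitting a glide if necessary. Let $X_n$ and $c_n$ be the final point
and the cost of the shortened plan. For both types of goals, if the whole play achieves $G_n$, then it
achieves $G_j$, and the part after the cut achieves $G_{n-j}$. Therefore
\begin{equation}\label{eq:dpn}
E\bigl[u_{n-j}(X_n)I_{G_j}-\lambda c_n\bigr]\ge u(x)-\delta/2 .
\end{equation}

On $G_j$, the points $X_n$ are tight, uniformly in $n$. For type (B), they lie in $D$. For type (A) with
$\nm{x}\ge j$, they equal $x$. For type (A) with $\nm{x}<j$, the event $\nm{X_n}>j+r$ requires a kick of length greater
than $r$ from a point of norm less than $j$. By Chebyshev's inequality, summed over the kicks, its probability is at most
$2\max_{\nm{y}\le j}w(y)^2/(\lambda r^2)$. Hence $E[(u_{n-j}-u)(X_n)I_{G_j}]\to0$, and \eqref{eq:dp} follows from
\eqref{eq:dpn} with $n$ large.

Now suppose that $u(x_0)>0$. Starting at $x_0$, proceed in stages. At stage $j$, use a plan that satisfies
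\eqref{eq:dp} from the current point, with $\delta=2^{-j-1}u(x_0)$. Stop if this stage fails to achieve $G_j$.
By induction and the bound $u\le1$,
\[
\Pr\{\text{stages }1,\ldots,j\text{ succeed}\}-\lambda E[\text{cost of stages }1,\ldots,j]\ge u(x_0)/2
\]
for every $j$. So the expected total cost is at most $1/\lambda$, and all stages succeed with probability at least
$u(x_0)/2$. The goals are then attainable, which is a contradiction.
\end{proof}

\subsection{From Plans to Runs}

A plan is not itself of the form \eqref{eq:basa} with unbiased noise. The next lemma removes the bias, at the
price of a small probability of leaving the intended path.

\begin{lemma}\label{lem:debias}
Consider an adapted process
\[
X_{t+1}=X_t+\al_t\circ f(X_t)+\Delta_{t+1},
\]
in which each $\al_{t,k}$ equals $0$ or $\ab_t$, and $\Delta_{t+1}$ vanishes on the blocks with $\al_{t,k}=0$. Suppose that
\begin{equation}\label{eq:mom}
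E_t\nm{\Delta_{t+1}}^2\le[N_t\ab_tw(X_t)]^2,\qquad
\nm{E_t\Delta_{t+1}}^2\le r_t\,[N_t\ab_tw(X_t)]^2 .
\end{equation}
Here $N_t\ge1$ is deterministic, $r_t\ge0$ is adapted, and $\sum r_t$ and $\sum N_t^2\ab_t^2$ are finite almost surely.
Then there is an unbiased run with $M_t=2N_t$ which, conditionally on the given process, coincides with it forever with positive
probability. After any departure, the run is noiseless and has all step sizes equal to $1/((t+1)N_t)$.
\end{lemma}

\begin{proof}
Until the run departs, toss a fresh coin at each time $t$. With probability $1/(1+r_t)$, put
$\Delta'=\Delta_{t+1}$. With probability $r_t/(1+r_t)$, put $\Delta'=-E_t\Delta_{t+1}/r_t$ and depart. Then
$E_t\Delta'=0$, and \eqref{eq:mom} gives $E_t\nm{\Delta'}^2\le2[N_t\ab_tw(X_t)]^2$. Take
$\xi_{t+1}=\Delta'/\ab_t$, or $\xi_{t+1}=0$ if $\ab_t=0$. Then (N1), (N2) and (S1) hold with $\mu_t=0$. The conditional
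probability of never departing is $\prod_t(1+r_t)^{-1}>0$.
\end{proof}

In the next two proofs, $C_2$ denotes a large constant that depends only on $K$.

\begin{lemma}\label{lem:run}
Let an infinite plan have finite expected cost. There is an unbiased run which, given the play, \textbf{tracks} it with
positive probability. This means the following. The run visits the endpoints of all the moves, in order. If the $n$-th
move is a $k$-glide, the run crosses it in pieces of duration at most $2^{-n}$, with $\al_{t,k}$ equal to the duration
of the piece. If the run does not track the play, or if the plan stops, then $\sum_t\al_{t,k}=\infty$ for all $k$.
\end{lemma}

\begin{proof}
Reserve the times $t=2^j$, $j\ge1$, for kicks, and put $N_t=C_2j$ at those times. Put $N_t=C_2$ at all other times, and
use them for glides. While waiting for a time of the right kind, take $\al_t=0$ and $r_t=0$.

Suppose that the $n$-th move is a $k$-glide of duration $\tau$. Divide it into equal pieces of duration $a$, with
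$a\max(1,\tau)\le2^{-n}$. For a piece that starts at $x$, take $\al_{t,k}=a$, the other step sizes zero, and
\[
\Delta_{t+1}=\Phi^k_ax-x-aF_k(x).
\]
By (F1), $\nm{\Delta_{t+1}}\le C_2a^2w(x)$. So \eqref{eq:mom} holds with $r_t=a^2$. The sum of $a^2$ over all pieces of
all glides is at most $1$.

Suppose that a kick $Z$ of cost $\sigma^2$ is made from $x$ at time $2^j$. Take all step sizes equal to $\sigma/j$, and
\[
\Delta_{t+1}=Z-(\sigma/j)f(x).
\]
Then \eqref{eq:mom} holds with $r_t=j^{-2}$, and $N_t^2\ab_t^2=C_2^2\sigma^2$. The sum of these terms is finite almost surely.

If the plan stops, continue with noiseless steps of size $1/((t+1)N_t)$ in every block. These steps have an infinite sum.
Now apply Lemma \ref{lem:debias}.
\end{proof}

The run just constructed has $M_t=O(\log t)$. When $m=1$, one can make $M_t$ constant by combining many moves into one step.

\begin{lemma}\label{lem:bad}
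If the goals of type (A) are attainable, then some unbiased run is unbounded with positive probability. If a sequence of
goals of type (B) is attainable, then some unbiased run fails to settle with positive probability.

If $m=1$, there is also a classical run which, with positive probability, is unbounded in the first case, and is unbounded or
has a limit point in $D$ in the second.
\end{lemma}

\begin{proof}
Take a plan of finite expected cost for which the event $\Omega_0$ of achieving all the goals has positive probability.
Apply Lemma \ref{lem:run}. A run that tracks an unbounded play is unbounded, since glides of duration at most $1$ from a
bounded set stay bounded. For type (B), let $2\e=\min_D\nm{F_k}$. Every sufficiently short piece of a $k$-glide that
meets $D$ begins at a point where $\nm{F_k}\ge\e$. So a run that tracks a play with $R=\infty$ has $T_k(\e)=\infty$.

Now let $m=1$. We first arrange that the moves do not accumulate in finite time. A glide of duration $\tau$ multiplies
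$1+\nm{x}^2$ by at most $e^{C_3\tau}$, and a kick of cost $\sigma^2$ multiplies it by at most $1+C_3\sigma^2$ in conditional mean,
for a constant $C_3$. By the Robbins--Siegmund theorem, almost every play with finite total glide time is bounded. Hence, for both
types of goals, the total glide time is infinite almost surely on $\Omega_0$. Choose $n_1<n_2<\cdots$ such that
\[
\Pr\bigl(\Omega_0\cap\{\text{the first }n_j\text{ moves have glide time less than }j\}\bigr)\le2^{-j-1}\Pr(\Omega_0).
\]
Change the plan so that it glides forever once it stops, or once its first $n_j$ moves have glide time less than $j$ for some $j$.
The new plan still achieves all the goals with positive probability, and its cost is no larger. It makes boundedly many kicks before
any given glide time.

Next we cut the play into consecutive windows. Suppose that window $t$ starts at $X_t=x$. For $a>0$, consider following the plan
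until glide time $a$ has elapsed or the distance from $x$ is at least $w(x)$, whichever happens first. Let $v(a)$ be the
conditional expected cost of doing so. The function $v$ is nondecreasing and bounded. Define
\[
\al_t:=\sup\{a>0:v(a)+(t+1)^{-2}\ge a^2\},
\]
and use $a=\al_t$ for window $t$. Monotonicity of $v$, applied on both sides of $\al_t$, gives
\[
\al_t^2=v(\al_t)+(t+1)^{-2}.
\]
Thus $\al_t\ge1/(t+1)$ and $E\sum_t\al_t^2<\infty$.

Let $X_{t+1}$ be the last point of the window, and let $\rho_t$ be the greatest distance from $x$ within it. Before the window ends,
$w\le(1+K)w(x)$. So the glides have total length at most $K(1+K)\al_tw(x)$. The kicks form a martingale, whose final value $Y$ satisfies
$E_t\nm{Y}^2\le(1+K)^2\al_t^2w(x)^2$. By Doob's inequality,
\begin{equation}\label{eq:osc}
E_t\rho_t^2\le C_2\,\al_t^2\,w(x)^2 .
\end{equation}
Put $\Delta_{t+1}=X_{t+1}-x-\al_tf(x)$. The window can end early only if $\rho_t\ge w(x)$. Hence
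\begin{align*}
\nm{\Delta_{t+1}}&\le\rho_t+K\al_tw(x),\\
\nm{\Delta_{t+1}-Y}&\le K\al_t\rho_t+K\al_tw(x)I_{\{\rho_t\ge w(x)\}}\le2K\al_t\rho_t .
\end{align*}
Since $E_tY=0$, the bounds \eqref{eq:mom} hold with a constant $N_t$ and with $r_t=\al_t^2$. So Lemma \ref{lem:debias} produces
a classical run.

By \eqref{eq:osc}, $\rho_t/w(X_t)\to0$ almost surely. Therefore only finitely many windows end early. Since $\sum\al_t=\infty$, the
windows cover the whole play. If $X_t$ is bounded, then $\rho_t\to0$. In that case the play is bounded, and it has the same limit points as $X_t$.
This proves the assertion for both types of goals.
\end{proof}

\subsection{Boundedness of Iterations}

\begin{proof}[Proof of Theorem \ref{thm:bdd}]
It remains to show that (b), or its classical version when $m=1$, implies (c). By Lemma \ref{lem:bad}, the goals of type (A) are
not attainable. Apply Lemma \ref{lem:dich} with $\lambda=2^{-j}$. For large $n$, the function $V_j=u_n$ is $2^{-j}$-excessive and
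satisfies $V_j(0)\le2^{-j}$. It equals $1$ outside a ball, where the empty plan achieves $G_n$. Hence
\begin{equation}\label{eq:V0}
V_0:=\sum_{j\ge1}V_j
\end{equation}
is $1$-excessive and tends to infinity with $\nm{x}$. By Lemma \ref{lem:exc}, it is a proper potential.
\end{proof}

\subsection{Convergence of Iterations}

\begin{lemma}\label{lem:strict}
If no sequence of goals of type (A) or (B) is attainable, then $f$ has a strict proper potential.
\end{lemma}

\begin{proof}
Fix $k$, $\psi$ and $D$ as in (B). By Lemma \ref{lem:dich} with $\lambda=1$, there is an $n$ such that $u_n\le1/2$ on $D$.

Consider any plan from any point. For $j\ge1$, let $P_j=\Pr\{R\ge jn\}$. Let $c_j$ be the cost incurred after the accumulated
integral reaches $jn$, and before it reaches $(j+1)n$ or the plan stops. When the integral first reaches $jn$, the play is in $D$. So
\[
P_{j+1}-Ec_j\le P_j/2 .
\]
Only finitely many $P_j$ are nonzero. Summing over $j$ gives $\sum_{j\ge1}P_j\le2+2Ec$, and therefore
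\[
ER\le n\Bigl(1+\sum_{j\ge1}P_j\Bigr)\le3n+2n\,Ec .
\]
Thus the function \eqref{eq:value} with payoff $R$ and $\lambda=2n$ takes values in $[0,3n]$. Call it $U$. It is $2n$-excessive.
By beginning a plan with a $k$-glide, we see that
\begin{equation}\label{eq:gain}
U(\Phi^k_{-\tau}x)\ge U(x)+\int_0^\tau\psi(\Phi^k_{-s}x)\,ds .
\end{equation}

Choose countably many pairs $(k_j,\psi_j)$ such that, for each $k$, the sets $\{\psi_j>0\}$ with $k_j=k$ cover $\{F_k\ne0\}$.
Let $U_j$ and $n_j$ be the corresponding functions and integers. With $V_0$ as in \eqref{eq:V0}, put
\[
V=V_0+\sum_j\frac{U_j}{2^jn_j},\qquad\eta_k=\sum_{j:\,k_j=k}\frac{\psi_j}{2^jn_j}.
\]
Then $V$ is $3$-excessive and proper. Each $\eta_k$ is continuous, and is positive on $\{F_k\ne0\}$. Inequality \eqref{eq:gain}
holds with $V$ and $\eta_k$ in place of $U$ and $\psi$. By Lemma \ref{lem:exc}, $V$ is a strict potential.
\end{proof}

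\begin{proof}[Proof of Theorem \ref{thm:settle}]
Clearly (a) implies (b). Lemmas \ref{lem:bad} and \ref{lem:strict} show that (b) implies (c). In Section \ref{sec:suff} we saw that
(c) implies (a) and (d). It remains to show that (d) implies (b).

Suppose that an unbiased run violates (b). Then, for some $\e$ and $B$, the event
\[
\Bigl\{\Gamma\le B,\ \ \sup_t\nm{\theta_t}+\sum_kT_k(\e)=\infty\Bigr\}
\]
has probability $\delta>0$. Given $n$, choose a time $t_n$ such that, with probability at least $\delta/2$, this event occurs and the
displayed quantity has already reached $n$ before time $t_n$. Set $\al_t=0$ whenever $t<t_n$ and $\sum_{s\le t}b_s>B$. From time $t_n$ on,
use noiseless steps of size $1/(t+1)$ in every block, with $M_t=0$. The new run satisfies (S2) and $\Gamma\le B+2$. Since $n$ is arbitrary,
(d) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
In Item 1, (a) implies (b), and Lemmas \ref{lem:bad} and \ref{lem:strict} show that (b) implies (c).

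For Item 2, by Theorem \ref{thm:settle} it is enough to show that a convergent path satisfying \eqref{eq:noise} settles. Let $x$ be the limit.
If $F_k(x)=0$, then $T_k(\e)$ has finitely many nonzero terms. If $F_k(x)\ne0$, then
\[
\ip{F_k(x)}{\theta_{t+1}-\theta_t-e_t}=\al_{t,k}\bigl(\nm{F_k(x)}^2+o(1)\bigr).
\]
The left side has a convergent sum, so $\sum_t\al_{t,k}<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fair}]
It remains to show that (a) implies (b). Fix $x$ with $f(x)\ne0$. For $s\in[0,m]$, let the payoff be $1$ if the play ends at $x$ and,
for each $k$, its $k$-glides have total duration at least $\min\{1,(k-s)^+\}$. Let the payoff be $0$ otherwise. Denote by $u_s$ the
function \eqref{eq:value} with $\lambda=1$. It is $1$-excessive and nondecreasing in $s$, and $u_m(x)=1$. Beginning a plan with a $k$-glide gives
\begin{equation}\label{eq:shift}
u_{s+\tau}(\Phi^k_\tau y)\le u_s(y)\qquad\text{if }k-1\le s\le s+\tau\le k .
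\end{equation}

Suppose that $u_0(x)=1$. For each $j\ge1$, there is then a plan from $x$, of expected cost at most $4^{-j}$, which with probability at least
$1-4^{-j}$ glides for at least unit time in every block and returns to $x$. Concatenate these plans, stopping at the first failure. Lemma \ref{lem:run}
gives a run that satisfies (S2) and, with positive probability, visits $x$ infinitely often. This contradicts (a).

Hence $u_0(x)<u_m(x)$, and so $u_{k-1}(x)<u_k(x)$ for some $k$. Put
\[
V=u_{k-1},\qquad W=u_k,\qquad U=\int_{k-1}^ku_s\,ds .
\]
All three functions are $1$-excessive. Let $0<\tau<1$ and $y=\Phi^k_{-\tau}z$. By \eqref{eq:shift} and monotonicity in $s$,
\[
U(z)-U(y)\le\int_{k-1}^{k-1+\tau}u_s(z)\,ds-\int_{k-\tau}^ku_s(y)\,ds\le\tau\,[V(y)-W(z)] .
\]
By Lemma \ref{lem:exc}, the vectors $p$ of $U$ satisfy $\ip{p(z)}{F_k(z)}\le V(z)-W(z)$. This certificate excludes $x$.
\end{proof}

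\section{Applications}\label{sec:app}

\subsection{Stochastic Gradient Descent}

The standard theory of asynchronous gradient methods assumes either diagonal dominance, which also permits unbounded delays, or
bounded intervals between updates \cite{TBA86,BT89}. Without noise or delays, coordinate descent in an arbitrary order has long been known to converge for uniformly
convex functions \cite{OR70}. The next theorem allows biased noise and arbitrary adapted diagonal step sizes. It does not need strict convexity.

Let $J:\R^d\to\R$ have an $L$-Lipschitz gradient and bounded sublevel sets, and let $J^*$ be its minimum. Put
\[
f=-\nabla J,\qquad w=(1+J-J^*)^{1/2}.
\]
Since $\nm{\nabla J}^2\le2L(J-J^*)$, Assumption (F1) holds. For the same reason, (N1) and (N2) cover the stochastic gradients of
\cite[Section 3]{KV}.

\begin{theorem}\label{thm:sgd}
For every partition into blocks and every run, the following hold almost surely.
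\begin{enumerate}
\item The run settles, and $J(\theta_t)$ converges.
\item If $J$ is convex and (S2) holds, then $J(\theta_t)\to J^*$, and the distance from $\theta_t$ to the set of minimizers tends to zero.
\item If every set $Z_S(x)\cap\{J=r\}$ is totally disconnected, then $\theta_t$ converges to a point. Under (S2), this point is stationary.
\end{enumerate}
Moreover, for any $J$ as above, the hypothesis of Item 3 holds for $J_P(x)=J(x)+P(x)e^{-\nm{x}^2}$, for Lebesgue almost every polynomial $P$ of degree at
most $2d+1$.
\end{theorem}

\begin{proof}
The function $J-J^*$ is a strict proper potential, with $p=\nabla J$, $C=L/2$ and $\eta_k=\nm{F_k}^2$. So Item 1 follows from Theorem
\ref{thm:settle} and Lemma \ref{lem:rs}.

Take $x$, $S$ and $Q$ as in Lemma \ref{lem:path}. For $y\in Z_S(x)$, both $\nabla J(x)$ and $\nabla J(y)$ are orthogonal to $y-x$. If $J$ is convex, then
\[
\nm{\nabla J(y)-\nabla J(x)}^2\le L\ip{\nabla J(y)-\nabla J(x)}{y-x}=0 .
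\]
So the gradient is constant on $Q$, and the lemma applies. By (S2), $S$ contains every block. Thus every limit point is a minimizer, which proves Item 2.
In Item 3, $\Lambda$ lies in one level set of $J$. Hence $Q=\{x\}$, and the lemma applies again.

For the last assertion, let $N$ be the dimension of the space of polynomials. Fix a set $S$ of blocks that comprises $s\ge1$ coordinates. Call $P$ bad if, for $J_P$,
some set $Z_S(x)\cap\{J_P=r\}$ contains distinct points $y^0,\ldots,y^d$. Tuples of distinct points that agree outside $S$ form an open subset
of $\R^{d+ds}$. For each tuple, the requirements
\[
\nabla_SJ_P(y^j)=0\quad(0\le j\le d),\qquad J_P(y^j)=J_P(y^0)\quad(1\le j\le d)
\]
are $(d+1)s+d$ affine equations in $P$. Here $\nabla_S$ is the gradient in the coordinates of $S$. The coefficients of these equations are locally Lipschitz in the tuple.

The equations are linearly independent, because the values and gradients of $P$ at the points $y^j$ can be prescribed freely. To see this, let $\ell_j$ be a product of
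$d$ affine functions that vanishes at all the points except $y^j$, and multiply $\ell_j^2$ by an arbitrary affine function.

Locally, we can therefore solve for $(d+1)s+d$ coefficients of $P$ as Lipschitz functions of the other coefficients and the tuple. So the bad set lies in a countable
union of Lipschitz images of subsets of $\R^{N-s}$, and it has measure zero. There are finitely many choices of $S$. For all remaining $P$, each set in Item 3 has at most $d$ points.
\end{proof}

For synchronous SGD, convexity can be replaced by the Polyak--{\L}ojasiewicz (PL) condition \cite{KV,KV24}. For BASA it cannot, even without noise. The following
example adapts the cycle of Powell \cite{Pow73}.

\begin{example}\label{ex:pl}
Let $m=d=3$ and $q(x)=-(x_1x_2+x_2x_3+x_3x_1)$. Choose a smooth function $\chi\ge1/8$ with $\chi(u)=u$ for $u\ge1/4$. Put
\[
J(x)=\nm{x}^2\chi\bigl(q(x)/\nm{x}^2\bigr),\qquad J(0)=0 .
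\]
This function is homogeneous of degree two and smooth away from $0$, so its gradient is Lipschitz. Its only minimizer is $0$. Euler's identity gives the PL inequality
$\nm{\nabla J}^2\ge4J^2/\nm{x}^2\ge J/2$.

Let $s_n=(-1)^n(1+2^{-n}/20)$, and start at $(s_0,s_1,s_2)$. In phase $n\ge3$, move the coordinate that equals $s_{n-3}$ to $s_n$, keeping the other two at
$s_{n-2}$ and $s_{n-1}$. On this segment $q>0.9$ and $\nm{x}^2<3.4$, so $J=q$ nearby. The relevant component of $-\nabla J$ is therefore the nonzero constant
$s_{n-2}+s_{n-1}$. It has the same sign as $s_n-s_{n-3}$.

Hence the phase can be carried out by exact gradient steps in that coordinate, of total size at least $1$. Take these steps so small that their squares sum to at most $2^{-n}$.
Then (S1) and (S2) hold, but $J(\theta_t)>0.9$ for all $t$, and $\theta_t$ does not converge. Since $J$ is a strict proper potential, (F2) cannot be omitted from Theorem \ref{thm:conv}.
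\end{example}

\subsection{Fixed Point Problems}

The necessity results show that the maps in the second part of \cite{KV}, when they have no memory, are gradient fields up to a positive diagonal scaling. This includes the mean
field of discounted $Q$-learning.

\begin{corollary}
Let $g$ be a contraction in the $\ell_\infty$-norm, and take $m=d$ and $w=w_0$. Then $f(x)=g(x)-x$ has a strict proper potential $V$. In particular, for almost every $x$
there are numbers $\lambda_i(x)>0$ such that
\[
g_i(x)-x_i=-\lambda_i(x)\,\partial_iV(x),\qquad i=1,\ldots,d .
\]
\end{corollary}

\begin{proof}
We may assume that $g(0)=0$. Let $\gamma\in(0,1)$ be a contraction constant. For $r>0$, put
\[
Q_r(x)=\sum_{i=1}^d\Bigl(\frac{(|x_i|-\gamma r)^+}{(1-\gamma)r}\Bigr)^2,\qquad V_r=\min\{1,Q_r\}.
\]
If $Q_r(x)\ge1$, then $V_r(x+h)\le V_r(x)$ for all $h$. Otherwise $\nm{x}_\infty<r$, and
\[
V_r(x+h)\le V_r(x)+\ip{\nabla Q_r(x)}{h}+\nm{h}^2/((1-\gamma)r)^2 .
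\]
In this case $\partial_iQ_r(x)\ne0$ implies $|x_i|>\gamma r\ge|g_i(x)|$, so $\partial_iQ_r(x)f_i(x)<0$. Summing over $r=1,2,4,\ldots$ gives a proper potential.
Hence every run is bounded almost surely.

Fix a bounded path that satisfies \eqref{eq:noise}, and let $\omega_i=\limsup\theta_{t,i}-\liminf\theta_{t,i}$. The sequence $z_t=\theta_t+\sum_{s\ge t}e_s$ satisfies
\[
z_{t+1,i}=(1-\al_{t,i})z_{t,i}+\al_{t,i}\bigl(g_i(\theta_t)+o(1)\bigr).
\]
If $\sum_t\al_{t,i}<\infty$, then $\omega_i=0$. Otherwise, the limit points of $z_{t,i}$ lie between the lower and upper limits of $g_i(\theta_t)$, so
$\omega_i\le\gamma\max_j\omega_j$. Thus all $\omega_i$ vanish, and the path converges. Theorem \ref{thm:conv} now gives a strict proper potential. Finally, each set
$\{f_i=0\}$ has measure zero, since it meets every line in direction $i$ just once.
\end{proof}

\subsection{Comparison with Stability of the ODE}

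Theorem \ref{thm:bdd} can also be used to prove divergence, without constructing the noise. The next example shows that a globally Lipschitz Lyapunov function is no substitute for (V1).

\begin{example}\label{ex:gas}
Let $m=1$, $w=w_0$, and $f(x,y)=(|y|-xe^{-x^2},\,-y)$. The function $|x|+2|y|$ decreases strictly along nonzero solutions of the ODE. So the origin is globally asymptotically stable.

Let $V$ be any potential, and put $a_n=1+V(n,0)$. Averaging (V1) over $h=(0,\pm1)$ shows that the mean of the two numbers $1+V(n,\pm1)$ is at most $(1+C/n^2)a_n$.
By (V1) and (V2), $V$ does not increase along solutions. For large $n$, the solutions that start at $(n,\pm1)$ are within $1/n$ of $(n+1,0)$ at time $n$. Hence \eqref{eq:grad} gives
\[
a_{n+1}\le\bigl(1+O(n^{-2})\bigr)a_n .
\]
So $a_n$ is bounded, and $V$ is not proper. By Theorem \ref{thm:bdd}, some classical run is unbounded with positive probability.
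\end{example}

\section{Conclusions and Problems for Future Research}

We have characterized the almost sure boundedness and convergence of SA and BASA in terms of potentials. Whenever these properties hold for all admissible step sizes and noises, there is a
function to which the Robbins--Siegmund theorem applies. The extra requirement imposed by asynchrony is that this function must decrease along each block separately.

Several questions remain open. The step sizes in Section \ref{sec:nec} depend on the past, and we do not know the exact condition for deterministic step sizes. For $m>1$, we have not
characterized boundedness when it is required only under (S2) and without uniformity. The potentials constructed here are locally semiconcave, and it would be useful to know when they can
be chosen to be $C^1$. Finally, it is natural to seek corresponding results for the maps with memory of \cite{KV}, and for Markovian noise.

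\begin{thebibliography}{99}

\bibitem{AZ26} D. Antrobius and S. Zhang, On the divergence of differential temporal difference learning without local clocks, arXiv:2605.06874, 2026.

\bibitem{Ben99} M. Bena\"im, Dynamics of stochastic approximation algorithms, in \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709, Springer, 1999, 1--68.

\bibitem{BT89} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}, Prentice Hall, 1989.

\bibitem{Bor98} V. S. Borkar, Asynchronous stochastic approximations, \emph{SIAM J. Control Optim.} 36 (1998), 840--851.

\bibitem{BM00} V. S. Borkar and S. P. Meyn, The O.D.E. method for convergence of stochastic approximation and reinforcement learning, \emph{SIAM J. Control Optim.} 38 (2000), 447--469.

\bibitem{Bur81} D. L. Burkholder, A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional, \emph{Ann. Probab.} 9 (1981), 997--1011.

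\bibitem{FP15} A. Fathi and P. Pageault, Aubry--Mather theory for homeomorphisms, \emph{Ergodic Theory Dynam. Systems} 35 (2015), 1187--1207.

\bibitem{Gla65} E. G. Gladyshev, On stochastic approximation, \emph{Theory Probab. Appl.} 10 (1965), 275--278.

\bibitem{KV} R. L. Karandikar and M. Vidyasagar, Recent advances in stochastic approximation with applications to optimization and fixed point problems, arXiv:2109.03445.

\bibitem{KV24} R. L. Karandikar and M. Vidyasagar, Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications, arXiv:2312.02828.

\bibitem{LSW96} Y. Lin, E. D. Sontag and Y. Wang, A smooth converse Lyapunov theorem for robust stability, \emph{SIAM J. Control Optim.} 34 (1996), 124--160.

\bibitem{LXZ25} X. Liu, Z. Xie and S. Zhang, Extensions of Robbins--Siegmund theorem with applications in reinforcement learning, arXiv:2509.26442, 2025.

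\bibitem{MS96} D. Monderer and L. S. Shapley, Potential games, \emph{Games Econom. Behav.} 14 (1996), 124--143.

\bibitem{OR70} J. M. Ortega and W. C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}, Academic Press, 1970.

\bibitem{PL12} S. Perkins and D. S. Leslie, Asynchronous stochastic approximation with differential inclusions, arXiv:1112.2288.

\bibitem{Pis75} G. Pisier, Martingales with values in uniformly convex spaces, \emph{Israel J. Math.} 20 (1975), 326--350.

\bibitem{Pow73} M. J. D. Powell, On search directions for minimization algorithms, \emph{Math. Programming} 4 (1973), 193--201.

\bibitem{RM51} H. Robbins and S. Monro, A stochastic approximation method, \emph{Ann. Math. Statist.} 22 (1951), 400--407.

\bibitem{RS71} H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in \emph{Optimizing Methods in Statistics}, Academic Press, 1971, 233--257.

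\bibitem{THS14} A. R. Teel, J. P. Hespanha and A. Subbaraman, A converse Lyapunov theorem and robustness for asymptotic stability in probability, \emph{IEEE Trans. Automat. Control} 59 (2014), 2426--2441.

\bibitem{Tsi87} J. N. Tsitsiklis, On the stability of asynchronous iterative processes, \emph{Math. Systems Theory} 20 (1987), 137--153.

\bibitem{Tsi94} J. N. Tsitsiklis, Asynchronous stochastic approximation and Q-learning, \emph{Machine Learning} 16 (1994), 185--202.

\bibitem{TBA86} J. N. Tsitsiklis, D. P. Bertsekas and M. Athans, Distributed asynchronous deterministic and stochastic gradient optimization algorithms, \emph{IEEE Trans. Automat. Control} 31 (1986), 803--812.

\bibitem{Vid23} M. Vidyasagar, Convergence of stochastic approximation via martingale and converse Lyapunov methods, \emph{Math. Control Signals Systems} 35 (2023); arXiv:2205.01303.

\bibitem{WCK96} I.-J. Wang, E. K. P. Chong and S. R. Kulkarni, Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms, \emph{Adv. Appl. Probab.} 28 (1996), 784--801.

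\bibitem{YWS24} H. Yu, Y. Wan and R. S. Sutton, Asynchronous stochastic approximation with applications to average-reward reinforcement learning, arXiv:2409.03915.

\end{thebibliography}

\end{document}
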